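# On the range of covert and secret key expansion from a transmitter with trusted noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covert key expansion protocol returns more secret key than it consumes while remaining undetectable. We ask whether such protocols survive high loss. The transmitter is classically modulated and adds trusted noise. The legitimate parties share an initial key and a two-way authenticated public channel on which random bits raise no suspicion. We give a single-letter sufficient condition for a net key of order $\sqrt T$ in $T$ channel uses. It applies to known classical-quantum channels and, for tomographically complete transmitters, yields security against coherent attacks. For a transmitter of displaced thermal states, it holds on the pure-loss bosonic channel at every positive transmissivity and every positive level of trusted noise, although the throughputs obtained are extremely small. We also prove a converse for finite-dimensional transmitters with linearly independent signals and a full-rank idle state. On a line with heralded loss and depolarizing probability $p$, no protocol expands a key covertly once the transmissivity falls below a constant times $p$. Covertness can therefore impose a maximal range where ordinary quantum key distribution has none.

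## I. Introduction

Quantum key distribution (QKD) hides the value of a key but not the fact that a key is being made. Covert communication hides the transmission itself in noise. It typically carries on the order of $\sqrt T$ bits in $T$ channel uses, and it consumes secret key when the adversary has the better channel [1]. A covert link can sustain itself only if that key can be replenished covertly.

Arrazola and Scarani [2] found that their covert QKD protocols spend more key than they produce. Arrazola and Amiri [3] obtained expansion at low noise and identified loss as the obstacle. Tahmasbi and Bloch [4] introduced the framework used here, in which the public discussion is part of the covertness requirement, and asked under what conditions expansion is possible. They established it in two cases. Forward reconciliation works if Bob's relative entropy between signal and idle states exceeds Eve's. Reverse reconciliation works if Bob's and Eve's idle outputs are independent; see also [5].

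A long optical line meets neither condition. Eve collects most of the light, and the noise that hides the signal reaches both her and Bob. Tahmasbi and Bloch [6] noted this difficulty and showed that some noise outside Eve's control is necessary. They obtained expansion against collective attacks for a narrow range of nearly ideal bosonic lines. Later results on covert entanglement generation either require the same relative-entropy advantage [7] or use more key than they produce entanglement [8].

Our main contribution is to show that loss alone does not limit the range of a noisy laser, whereas heralded loss combined with depolarization does limit the range of a finite-dimensional transmitter. To our knowledge, neither fact was known.

The idea behind the positive result is as follows. Ordinary key agreement overcomes a better-informed adversary by advantage distillation [9]. The announcements involved are correlated with Eve's observations, so they must be encrypted, and encryption can cost far more than the distilled key. We instead let Alice mark rare blocks in which she signals, and let Bob mark rare blocks in which his detector fires. They locate the blocks marked by both by alternately discarding half of the blocks they did not mark. The discarded blocks look almost idle to Eve, so the information revealed is quadratic in the density of marks. Under an explicit condition, the coincidences carry more information than the whole search reveals.

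We proceed in three steps. We first prove the sufficient condition for known channels (Theorem 1). We then extend it to coherent attacks on tomographically complete transmitters (Theorem 2) and verify it for bosonic lines (Corollary 1). Finally, for linearly independent finite-dimensional signals, we prove a converse that allows any number of public messages and any quantum receiver (Theorem 3).

Several tools are borrowed. The alternating search comes from protocols for set disjointness [10, 11]. The accounting of interactive common randomness is as in [12], and hiding signals at secret positions follows [2, 6]. Coherent attacks are handled by entropy accumulation [13]. The converse uses an auxiliary observer in the manner of Gohari and Anantharam [14]. Covertness lets us compare this observer with Eve only through divergences from the idle distribution.

## II. Notation

Logarithms are natural, key lengths are in nats, and Hilbert spaces are separable. We write $D$, $H$ and $I$ for relative entropy, entropy and mutual information, and we omit identity factors. For a state $\sigma$ and a self-adjoint trace-class operator $\omega$, let
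$$\|\omega\|_\sigma\triangleq\|\sigma^{-1/4}\omega\sigma^{-1/4}\|_2 .$$
This is infinite unless $\omega=\sigma^{1/4}\Omega\sigma^{1/4}$ for a Hilbert–Schmidt operator $\Omega$. The following properties come from the theory of the sandwiched Rényi divergence of order two [15, 16].

- **(N1)** The norm is multiplicative under tensor products and comes from an inner product with $\langle\sigma,\omega\rangle_\sigma=\operatorname{tr}\omega$. Hence $\|\omega-c\sigma\|_\sigma$ is smallest at $c=\operatorname{tr}\omega$, and $\|\omega\|_\sigma^2=1+\|\omega-\sigma\|_\sigma^2$ for a state $\omega$.
- **(N2)** If $0\le\omega\le\omega'$, then $\|\omega\|_\sigma\le\|\omega'\|_\sigma$.
- **(N3)** For a channel $\Phi$, $\|\Phi(\omega)\|_{\Phi(\sigma)}\le\|\omega\|_\sigma$.
- **(N4)** For a state $\omega$, $D(\omega\|\sigma)\le\log\|\omega\|_\sigma^2\le\|\omega-\sigma\|_\sigma^2$.
- **(N5)** For a bounded self-adjoint $h$ on $B$, $\|\operatorname{tr}_B(h\sigma^{BE})\|_{\sigma^E}^2\le\operatorname{tr}(h^2\sigma^B)$.

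To see (N5), use (N3) to assume that $E$ purifies $B$. The left side is then $\operatorname{tr}(h\sqrt{\sigma^B}h\sqrt{\sigma^B})$, and the Cauchy–Schwarz inequality applies.

A norm without subscript always refers to the idle state of the system concerned.

## III. Framework for covert and secret key expansion

Alice chooses a classical input $x\in\mathcal X$ at each of $T$ times, and $x=0$ means that she is idle. We consider two models.

*Known channel* [4]. Bob and Eve receive the two parts of a fixed finite-dimensional state $\rho_x^{BE}$, with $\operatorname{supp}\rho_x^E\subseteq\operatorname{supp}\rho_0^E$.

*Unknown channel* [6]. The transmitter emits a state $\rho_x^Q$. Its noise is trusted, meaning that Eve holds no purification of this state. Eve processes the $T$ systems jointly in any way she likes, delivers $T$ systems to Bob, and keeps the rest. The parties expect an *honest line* $\mathcal N_{Q\to B}$, and $\rho_x^{BE}$ denotes the output of its isometric extension. The transmitter is *regular* if $\|\rho_x^Q\|<\infty$ for all $x$ and the $\rho_x^Q$ span a dense subspace of the trace-class operators.

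Alice and Bob have private randomness and a uniform secret key $R$ of length $r$. They exchange authenticated public messages $W$ in both directions, with lengths and schedule fixed in advance. They then jointly either abort or accept keys $K^X,K^Y$ of length $\ell$. Let $\mathbf E$ be Eve's final system. An *$(\epsilon,\mu)$-protocol* has three properties.

- **Security.** Under every attack, the subnormalized state on acceptance satisfies
$$\tfrac12\big\|\rho_{\rm acc}^{K^XK^Y\mathbf EW}-\rho_{\rm key}^{K^XK^Y}\otimes\rho_{\rm acc}^{\mathbf EW}\big\|_1\le\epsilon,$$
where $\rho_{\rm key}$ describes equal uniform keys.
- **Robustness.** On the known channel, or on the honest line, the probability of aborting is at most $\epsilon$.
- **Covertness.** Under every attack, $D(\rho^{\mathbf EW}\|\rho_0^{\mathbf EW})\le\mu$. Here $\rho_0^{\mathbf EW}$ results from the same attack when Alice is idle and the public symbols are independent and uniform.

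We say that *covert key expansion is possible* if there is $c>0$ such that, whenever $\mu\le1$ and $\mu T$ is large enough, some $(\epsilon,\mu)$-protocol has
$$\ell-r\ge c\sqrt{\mu T},\qquad \epsilon\le e^{-c\sqrt{\mu T}},\qquad r\le c^{-1}\sqrt{\mu T}\log T. \tag{1}$$
For a known channel, letting $\mu\to0$ slowly shows that (1) gives a positive covert and secret key capacity in the sense of [4], with two-way discussion.

## IV. Covert and secret key expansion over a known channel

**Theorem 1.** *In the known-channel model, covert key expansion is possible if there are an input, labeled $1$, and a bounded self-adjoint operator $h$ on $B$ such that*
$$\operatorname{tr}\big(h(\rho_1^B-\rho_0^B)\big)>\big\|\rho_1^E-\rho_0^E\big\|\;\big\|\operatorname{tr}_B(h\rho_0^{BE})\big\|. \tag{2}$$

The proof is in Appendix A. The left side of (2) is the response of Bob's observable to the signal. The right side is the product of Eve's response to the signal and her correlation with that observable when Alice is idle. If the idle outputs are independent, the second factor vanishes for centered $h$. In general, a large advantage for Eve in one factor can be offset by the other. We do not claim that (2) is necessary.

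As an illustration, suppose that Alice only influences the bias of a hidden bit, which Bob and Eve observe independently:
$$\rho_x^{BE}=(1-\alpha_x)\,\beta_0\otimes\gamma_0+\alpha_x\,\beta_1\otimes\gamma_1,\qquad 0<\alpha_0<\alpha_1\le 1,\quad\beta_0\ne\beta_1 .$$
Choose $h$ with $\operatorname{tr}(h\beta_s)=s-\alpha_0$. The left side of (2) is $\alpha_1-\alpha_0$. The right side is
$$(\alpha_1-\alpha_0)\,\alpha_0(1-\alpha_0)\|\gamma_1-\gamma_0\|^2=(\alpha_1-\alpha_0)\big(1-\langle\gamma_0,\gamma_1\rangle_{\rho_0^E}\big).$$
Expansion is thus possible unless $\gamma_0$ and $\gamma_1$ are orthogonal, however weak Bob's observation is. In the orthogonal case Eve learns the hidden bit, and no new key can be made even without covertness. This is a covert counterpart of Maurer's satellite example [9].

## V. Covert and secret key expansion over an unknown channel

**Theorem 2.** *In the unknown-channel model, suppose that the transmitter is regular and that the honest line satisfies (2). Then covert key expansion is possible, with security and covertness against all coherent attacks.*

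The proof is in Appendix B. Bob measures each system separately, and the number of public messages does not grow with $T$.

Consider a noisy laser, for which $\rho_x^Q$ is the thermal state of mean photon number $N>0$ displaced by $x\in\mathbb C$. Let the honest line be a beam splitter of transmissivity $\eta$ whose second input is thermal with mean photon number $\bar n$. The line noise is untrusted, so its purification belongs to Eve.

**Corollary 1.** *For this transmitter with any fixed $N>0$, covert key expansion against coherent attacks is possible*

1. *for $\bar n=0$ and every $\eta\in(0,1]$;*
2. *for $\bar n=\vartheta\eta^2$, with $0<\vartheta<N/(N+1)$ fixed, and all sufficiently small $\eta>0$.*

The calculation is in Appendix D. In the first case, for a quadrature $h$ and a weak signal, the ratio of the right side of (2) to the left side tends to
$$\sqrt{\frac{(1-\eta)N}{(1-\eta)N+1}}<1. \tag{3}$$
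The strict inequality comes from Eve's vacuum noise, which prevents her from learning the transmitter's fluctuations exactly.

We now turn to lines with a finite range. Let $\mathcal M$ be any channel from $Q$ to a $d$-dimensional system, let $|\varnothing\rangle$ be an orthogonal state that signals a loss, and set
$$\mathcal N(\rho)=\eta\Big[(1-p)\mathcal M(\rho)+p\,\frac{I}{d}\Big]+(1-\eta)|\varnothing\rangle\langle\varnothing| . \tag{4}$$

**Theorem 3.** *Let $Q$ be finite-dimensional, let $\rho_0^Q$ have full rank, and let the states $\rho_x^Q$ be linearly independent. There is $c>0$, depending only on these states and on $d$, with the following property. If $0<\eta\le cp$, every $(\epsilon,\mu)$-protocol for the line (4) satisfies*
$$(1-3\epsilon)\,\ell\le r+\mu+2\log2 . \tag{5}$$
*This includes protocols with adaptive inputs, unlimited two-way discussion, and quantum memory at Bob.*

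The proof is in Appendix C. The bound has no term that grows with $T$, and it rules out (1). Theorems 2 and 3 together give the following.

**Corollary 2.** *Let the $\rho_x^Q$ form a basis of the operators on $\mathbb C^d$, $d\ge2$, with $\rho_0^Q$ of full rank, and let $\mathcal M$ be the identity. There are $c,C>0$ such that covert key expansion over (4) is possible if $\eta>C\sqrt p$ and impossible if $0<\eta\le cp$.*

For a small fixed $p>0$, the lossless line supports a key. Without covertness, loss only scales the asymptotic key rate, because Bob can announce which systems arrived. With covertness, the tolerable loss lies between $5\log_{10}(1/p)-O(1)$ and $10\log_{10}(1/p)+O(1)$ dB. We have not closed this gap, and we prove no converse for bosonic lines. The constants obtained in (1) are far too small for practical use.

The initial key in (1) can be shortened at the price of a weaker covertness metric.

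**Proposition 1.** *Assume the hypotheses of Theorem 1 or 2, fix $\mu\le1$, and allow public messages between transmissions. An initial key of length $O(\log^2T)$ then yields a key of length $\Omega(\sqrt T)$, with $\epsilon\to0$ and $\frac12\|\rho^{\mathbf EW}-\rho_0^{\mathbf EW}\|_1\le\sqrt{\mu/2}+o(1)$.*

## Appendix A: Proof of Theorem 1

Sections 1–4 of this appendix apply to both models. In both, $\|\rho_x^E\|<\infty$, by the support condition or by (N3).

### 1. An auxiliary problem

A *conversation* uses the channel a fixed number $m$ of times. Alice draws a finite random variable $\hat X$ and sends a finite mixture of input strings determined by $\hat X$. Bob performs a finite measurement with outcome $\hat Y$. They then alternately announce $U_1,\dots,U_k$, each a function of the speaker's variable and the earlier messages. Private coins used for the messages are included in $\hat X$ and $\hat Y$.

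Let $U=(U_1,\dots,U_k)$ and $\sigma=(\rho_0^{BE})^{\otimes m}$. On the channel $x\mapsto\rho_x^{BE}$, define the gain and the communication cost by
$$G\triangleq I(\hat X;\hat Y)-I(\hat X;\hat Y|U)-\sum_uP(u)\,D(\rho_u^E\|\sigma^E),\qquad \Gamma\triangleq H(U|\hat X)+H(U|\hat Y).$$
Since $U$ is a function of $(\hat X,\hat Y)$,
$$H(U)-\Gamma=I(U;\hat X)+I(U;\hat Y)-I(U;\hat X\hat Y)=I(\hat X;\hat Y)-I(\hat X;\hat Y|U).$$
The sum in $G$ is at least $I(U;E)$, so
$$H(U|E)-\Gamma\ge G. \tag{6}$$

### 2. Amplifying the condition

A *pair* $(\tau,g)$ on $m$ uses consists of a mixture $\tau$ of the states $\rho_{x_1}^{BE}\otimes\dots\otimes\rho_{x_m}^{BE}$ with $x_i\in\{0,1\}$, and a bounded operator $g\ge0$ on $B^m$ with $\operatorname{tr}(g\sigma)=1$. Its parameters are
$$\Lambda=\operatorname{tr}(g\tau),\qquad M=\max\big\{\|\tau^E\|,\ \|\operatorname{tr}_B(g\sigma)\|,\ \|\operatorname{tr}_B(g\tau)\|/\Lambda\big\}.$$
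The norms are finite by (N2). The $k$-th tensor power of a pair has parameters $\Lambda^k$ and $M^k$.

**Lemma 1.** *If (2) holds, some pair has $\Lambda>M^8\ge1$.*

*Proof.* We first describe a perturbation. Suppose that a mixture $\tau$ and a bounded self-adjoint $h$ satisfy, for some $\beta>0$,
$$\operatorname{tr}(h\sigma)=0,\qquad\operatorname{tr}(h\tau)>\beta\,\|\tau^E-\sigma^E\|\,\|\operatorname{tr}_B(h\sigma)\| . \tag{7}$$
Choose $a$ and $b$ strictly larger than these two norms, with $\beta'\triangleq\operatorname{tr}(h\tau)/(ab)>\beta$. For small $t>0$,
$$\tau_t=\sigma+\frac ta(\tau-\sigma),\qquad g_t=I+\frac tb\,h$$
is a pair with $\Lambda=1+\beta't^2$. By (N1), both $\|\tau_t^E\|^2$ and $\|\operatorname{tr}_B(g_t\sigma)\|^2$ are at most $1+t^2$. Moreover, in norm,
$$\frac{\operatorname{tr}_B(g_t\tau_t)}{\Lambda}-\sigma^E=t\Big(\frac{\tau^E-\sigma^E}{a}+\frac{\operatorname{tr}_B(h\sigma)}{b}\Big)+O(t^2).$$
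The operator in parentheses has norm less than $2$, so $M^2\le1+4t^2$ for small $t$.

Subtracting $\operatorname{tr}(h\rho_0^B)I$ from the operator in (2) preserves (2), by (N1). Thus (7) holds with $m=1$ and $\beta=1$. The perturbation gives a pair $(\tau,g)$ with
$$\Lambda>\|\tau^E\|\,\|\operatorname{tr}_B(g\sigma)\|\ge1 .$$
Now consider $\tau^{\otimes k}$ and the centered observable $g^{\otimes k}-I$. The trace in (7) is $\Lambda^k-1$, while the product of the two norms is at most $(\|\tau^E\|\,\|\operatorname{tr}_B(g\sigma)\|)^k$. For large $k$, (7) therefore holds with $\beta=16$. A second perturbation gives $\Lambda=1+\beta't^2>(1+4t^2)^4\ge M^8$ for small $t$. ∎

The operator $g$ so obtained is a function of commuting single-system copies of $h$. Bob can implement it by separate measurements.

### 3. Searching for coincidences

**Lemma 2.** *If (2) holds, some conversation has $G>0$.*

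*Proof.* Let $(\tau,g)$ be a high tensor power of the pair in Lemma 1. Set $q=1/\|g\|_\infty\le1/\Lambda$ and $s=\lceil\log_2(1/q)\rceil$. As the power grows, $\Lambda\to\infty$, $M\le\Lambda^{1/8}$ and $s=O(\log\Lambda)$.

Alice draws $X\sim\mathrm{Bernoulli}(q)$. She sends the inputs producing $\tau$ if $X=1$ and is idle otherwise. Bob obtains a bit $Y$, with measurement operator $qg$ for $Y=1$. For $i=1,\dots,s$, until someone stops:

- Alice says "stop" with probability $1/2$ if $X=0$, and otherwise says "continue";
- Bob then does the same according to $Y$.

If nobody has stopped, Alice announces $X$.

Each transcript specifies a product set of values of $(\hat X,\hat Y)$ on which $X$ or $Y$ is constant. The joint law factorizes on such a set, so $I(\hat X;\hat Y|U)=0$.

The event $X=Y=1$ has probability $q^2\Lambda$. Under the product of the marginals it has probability at most $2q^2$, because $P(Y=1)\le q+q^2\Lambda\le2q$. The binary relative entropy satisfies $d(u\|v)\ge u\log(u/v)-u$, so
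$$I(\hat X;\hat Y)=I(X;Y)\ge q^2\Lambda(\log\Lambda-2). \tag{8}$$

Eve's subnormalized states $\omega_{xy}$ for $(X,Y)=(x,y)$ are
$$\begin{aligned}\omega_{01}&=(1-q)q\operatorname{tr}_B(g\sigma),&\omega_{00}&=(1-q)\sigma^E-\omega_{01},\\ \omega_{11}&=q^2\operatorname{tr}_B(g\tau),&\omega_{10}&=q\tau^E-\omega_{11}.\end{aligned}$$
We have $\operatorname{tr}\omega_{00}=(1-q)^2\ge1/4$. Using (N2), we also have $\|\omega_{01}\|,\|\omega_{10}\|\le qM$. Her subnormalized states for the transcripts are as follows.

| Transcript | State |
|---|---|
| Alice stops at step $i$ | $2^{-i}(2^{1-i}\omega_{00}+\omega_{01})$ |
| Bob stops at step $i$ | $2^{-i}(2^{-i}\omega_{00}+\omega_{10})$ |
| No stop, $X=0$ | $2^{-s}(2^{-s}\omega_{00}+\omega_{01})$ |
| No stop, $X=1$ | $2^{-s}q\tau^E+(1-2^{-s})\omega_{11}$ |

Each of the $2s+1$ states in the first three rows has the form $\omega=w(w'\omega_{00}+\omega')$, with $w\le w'\le1$ and $\|\omega'\|\le qM$. Its trace $P$ is at least $w^2/4$, and its distance from a multiple of $\sigma^E$ is at most $2wqM$. By (N4) and (N1),
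$$P\,D(\omega/P\,\|\,\sigma^E)\le\frac{\|\omega-P\sigma^E\|^2}{P}\le16q^2M^2 .$$

The last state has trace at most $2q^2\Lambda$. After normalization, it is a mixture of two states of norm at most $M$. By (N4), it contributes at most $4q^2\Lambda\log M\le\frac12q^2\Lambda\log\Lambda$. With (8), we obtain
$$G\ge q^2\Big[\Lambda\big(\tfrac12\log\Lambda-2\big)-16(2s+1)\Lambda^{1/4}\Big],$$
which is positive for a high enough power. ∎

### 4. From a conversation to a covert protocol

In the known-channel model, let $Q$ stand for $E$. Let $\bar\rho$ be the average state of $Q^m$ in a conversation, and put $\chi=\|\bar\rho-(\rho_0^Q)^{\otimes m}\|^2$ and $\kappa=\log(1+\chi)$.

If (2) holds, some conversation satisfies
$$H(U|E)>\Gamma+\kappa . \tag{9}$$
Indeed, let Alice take part in the conversation of Lemma 2 with probability $\theta$ and stay idle otherwise. Her first message says which she did, and in the idle case the conversation ends. Conditioning on this function of $\hat X$ cannot increase $I(\hat X;\hat Y)$, so the new gain is at least $\theta G$. The new $\kappa$ is $O(\theta^2)$. For small $\theta$, (6) gives (9).

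Consider now $n$ rounds of a conversation with independent inputs. Call $H_0$ *extractable* if there are $\delta,c>0$ for which the following holds for all large $n$ and every attack. Take any event in the parties' classical data which implies that the type of $U^n$ is within $\delta$, in supremum norm, of its honest law. On that event, a two-universal hash of $U^n$ of length $nH_0$ is $e^{-cn}$-close to uniform and independent of Eve's system and the hash seed. Distances are between subnormalized states.

**Lemma 3.** *If a conversation has an extractable $H_0>\Gamma+\kappa$, covert key expansion is possible.*

*Proof.* Put $\xi=(H_0-\Gamma-\kappa)/4$ and $n=\lfloor\sqrt{\mu T/(2m(1+\chi))}\rfloor$. Let $L$ be the largest power of two not exceeding $T/(nm)$. Form $n$ frames, each consisting of $L$ windows of $m$ channel uses. We ignore rounding of lengths, which costs $O(1)$.

1. Using $n\log L$ nats of key, the parties choose one window $V_i$ in each frame. They perform the transmission and measurement of one round there. Alice is idle everywhere else.
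2. They carry out the $n$ conversations in parallel, compressing each message with a Slepian–Wolf code for the honest law [17]. The entropies of the messages, given the earlier messages and the listener's variable, sum to $\Gamma$. A total length $n(\Gamma+\xi)$ therefore gives an exponentially small error probability on the honest channel.
3. Alice sends a two-universal hash of length $n\xi$ of her version of $U^n$. Bob accepts if it matches his version and that version passes the type test. He reports his decision.
4. On acceptance, they hash $V^n$ to $K_1$ of length $n(\log L-\kappa-\xi)$, and $U^n$ to $K_2$ of length $nH_0$. The key is $(K_1,K_2)$.

Hash seeds are public uniform strings. Every other message is encrypted with a fresh one-time pad. Thus $\ell-r\ge n\xi-O(1)$ and $r=O(n\log T)$. On the honest channel, the probability of aborting is exponentially small in $n$.

*Covertness.* The discussion follows the transmission, and it is uniform and independent of Eve's system. The state of a frame is the idle state plus the average of $L$ perturbations, one for each window. By (N1), these are orthogonal and each has squared norm $\chi$. By (N4) and data processing,
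$$D(\rho^{\mathbf EW}\|\rho_0^{\mathbf EW})\le n\chi/L\le2m\chi n^2/T\le\mu. \tag{10}$$

*Security.* The probability of accepting two different versions of $U^n$ is $O(e^{-n\xi})$. If the versions agree, induction on the messages shows that both equal the true $U^n$. We work on the event that they agree and are accepted. The ciphertexts are independent of all variables other than the pads and can be dropped.

For fixed $V^n$, Eve's action on the chosen windows is an attack on $n$ rounds. Hence $K_2$ is secret even from an adversary who also knows $V^n$.

For $K_1$, let $\omega_v$ be Eve's subnormalized state on our event together with $V^n=v$. It is dominated by $L^{-n}$ times her state given $V^n=v$. By (N1)–(N3),
$$\sum_v\|\omega_v\|^2\le L^{-n}e^{n\kappa}.$$
The leftover hash lemma [18, Theorem 5.5.1] bounds the distance of a hash of length $\ell_1$ from an ideal key by $(e^{\ell_1}\sum_v\|\omega_v\|^2)^{1/2}$. Here this is at most $e^{-n\xi/2}$. The triangle inequality gives the joint secrecy of $(K_1,K_2)$. ∎

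### 5. Proof of Theorem 1

Take a conversation satisfying (9). On a known channel, the rounds are independent and identically distributed. The asymptotic equipartition property [13, Corollary 4.9] gives
$$H_{\min}^{\varepsilon}(U^n|E^n)\ge nH(U|E)-O\big(\sqrt{n\log(2/\varepsilon)}\big).$$
Restricting a subnormalized state to a classical event does not decrease its smooth min-entropy [19]. Take $\varepsilon=e^{-cn}$ with $c$ small and apply the leftover hash lemma. Every $H_0<H(U|E)$ is then extractable, and Lemma 3 applies. ∎

## Appendix B: Proof of Theorem 2 and Proposition 1

### 1. Entropy under coherent attacks

We use the following case of entropy accumulation [13, Theorem 4.4]. Let one finite measurement, with outcome $\tilde U$, be applied to each of $n$ parts of an arbitrary state with side information $\mathbf E$. Let $f$ be affine and satisfy $f(P_{\tilde U})\le H(\tilde U|F)$ for every single-round state with purifying system $F$. If an event $\Omega$ in $\tilde U^n$ implies $f(\text{type})\ge H_1$, then
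$$H_{\min}^\varepsilon(\tilde U^n|\mathbf E)_{|\Omega}\ge nH_1-C\sqrt{n\big(1-2\log(\varepsilon P(\Omega))\big)}. \tag{11}$$
The constant $C$ depends only on $f$ and the outcome alphabet. The resulting secrecy bounds therefore extend to separable spaces by finite-dimensional approximation in trace norm.

We also use two continuity facts.

- **(C1)** For a fixed finite measurement, $H(\tilde U|F)$ is uniformly continuous in the measured state. This follows from Uhlmann's theorem and the continuity of conditional entropy [20].
- **(C2)** Closeness in trace norm to a given state follows from closeness of finitely many matrix elements. To see this, apply the gentle measurement lemma to a finite-rank projector that captures almost all of that state.

**Lemma 4.** *Let the transmitter be regular, and consider a conversation with $H_*=H(U|E)$ on the honest line. For every small $\xi>0$, there is a modified conversation for which $H_*-8\xi$ is extractable and $\Gamma+\kappa$ has increased by at most $\xi$.*

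*Proof.* **Testing the line.** Represent Alice's preparation by a pure state $\Psi^{AQ^m}$, where $A$ holds $\hat X$ and a purification of the state she sends. For a channel $\Phi:Q^m\to B^m$, let $H(\Phi)$ be $H(U|F)$ for the state $(\mathrm{id}\otimes\Phi)(\Psi)$. Then $H(\mathcal N^{\otimes m})=H_*$.

A matrix element of this state has the form $\langle b|\Phi(C)|b'\rangle$, for a trace-class $C$ that does not depend on $\Phi$. By regularity, $C$ can be approximated in trace norm by linear combinations of transmitted product states. By (C1) and (C2), there are thus finitely many test inputs and a finite product measurement such that $H(\Phi)\ge H_*-\xi$ whenever the test statistics are close enough to the honest ones.

Independently, each with probability $\gamma$, let Alice send a uniformly chosen test input and let Bob use the test measurement. They first announce whether they tested. If either did, they announce their variables. Otherwise they hold the original conversation. Call the new transcript $U'$ and the new purified source $\Psi'$.

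For every $\Phi$, we have $H(U'|F)\ge(1-\gamma)^2H(\Phi)$. Fix $\gamma>0$ so small that $\Gamma+\kappa$ increases by at most $\xi/2$ and $(1-\gamma)^2(H_*-\xi)\ge H_*-2\xi$. Then $H(U'|F)\ge H_*-2\xi$ for every $\Phi$ whose law of $U'$ is close enough to the honest law.

**Allowing arbitrary single-round states.** By Uhlmann's theorem, a state on $AB^m$ whose $A$-marginal is close to that of $\Psi'$ is close to $(\mathrm{id}\otimes\Phi)(\Psi')$ for some channel $\Phi$. By (C1) and (C2), there is a measurement on $A$, with outcome $J$ in a finite set $\mathcal J$, that has the following property. Every state whose laws of $J$ and $U'$ are close enough to the honest ones has $H(U'|F)\ge H_*-3\xi$.

With probability $\gamma'$, let Alice transmit as usual, forget her variable, and announce that the round is void. This is the final conversation, with transcript $U''$. In the analysis she may measure $J$ in the void rounds, since this affects nothing else. Let $\tilde U$ be $U''$ together with this outcome. Fix $\gamma'>0$ so small that $\Gamma$ increases by at most $\xi/2$ and
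$$2\gamma'\log|\mathcal J|\le\xi,\qquad(1-\gamma')(H_*-3\xi)\ge H_*-4\xi .$$
The value of $\kappa$ is unchanged.

**Accumulating entropy.** Let $\varphi(P)$ be the infimum of $H(\tilde U|F)$ over states whose outcome law is $P$. This function is convex, because the purifying system of a mixture can be given the mixing label. It is at least $H_*-4\xi$ near the honest law $P_*$, and it is finite at $P_*$. Separating $(P_*,H_*-5\xi)$ from the closure of its epigraph gives an affine $f\le\varphi$ with $f(P_*)>H_*-5\xi$.

Let $\Omega$ be the event that the type of $\tilde U^n$ is within $\delta$ of $P_*$. For small $\delta$, it implies that $f(\text{type})\ge H_*-5\xi$ and that at most $2\gamma'n$ rounds are void.

The void flags and the outcomes $J$ are independent and identically distributed under every attack, since they depend only on Alice's systems. The probability that $U''^n$ passes the type test while $\Omega$ fails is therefore exponentially small.

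If $P(\Omega)\le e^{-cn}$, there is nothing more to prove. Otherwise, for small $c$, (11) with $\varepsilon=e^{-cn}$ gives smooth min-entropy at least $n(H_*-6\xi)$. Given $U''^n$, the outcomes $J$ take at most $|\mathcal J|^{2\gamma'n}\le e^{n\xi}$ values, so deleting them costs at most $n\xi$. Restriction to a further event and the leftover hash lemma, as in Appendix A.5, show that $H_*-8\xi$ is extractable. ∎

### 2. Proof of Theorem 2

Take a conversation satisfying (9), and choose $\xi>0$ with $9\xi<H(U|E)-\Gamma-\kappa$. Apply Lemma 4 and then Lemma 3. ∎

### 3. Proof of Proposition 1

Keep $n$ and $L$ as in Lemma 3, but run the protocol in stages of $n_0=\lceil C\log T\rceil$ frames. Each stage consumes $O(\log^2T)$ nats and returns them with a surplus of $\Omega(n_0)$. Its output supplies the key for the next stage. After an abort, Alice stays idle and both parties send random bits.

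The security condition allows us to replace each stage's output in turn by an ideal key. For large $C$, the total change in trace distance is at most $Te^{-cn_0}=o(1)$. The same bound holds for the probability of aborting on the honest channel.

In the idealized process, each stage emits either the idle state or a fresh state of $n_0$ frames, according to a hidden classical flag. By the chain rule, joint convexity and data processing, each stage adds at most $n_0\chi/L$ to Eve's relative entropy. The total is at most $\mu$, and Pinsker's inequality completes the proof. ∎

## Appendix C: Proof of Theorem 3

Write $\rho_x=\rho_x^Q$, and let $\mathcal N'$ be the channel in brackets in (4). We may assume $\eta\le1/2$. All constants depend only on the transmitter and $d$.

### 1. Two observers

*The attack.* Fix informationally complete measurements $\{F_z\}$ on $Q$ and $\{G_j\}$ on $\mathbb C^d$, with nonzero elements. At each time, Eve does one of the following.

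- With probability $1-\eta$, she measures $\{F_z\}$ and sends $|\varnothing\rangle$.
- With probability $\eta p$, she measures $\{F_z\}$, independently draws $j$ with probability $\operatorname{tr}G_j/d$, and sends $G_j/\operatorname{tr}G_j$.
- Otherwise, she applies $\mathcal M$ and forwards the result.

She keeps only the classical record $Z$ of her choice and outcomes. This attack reproduces the honest line.

*The auxiliary observer.* Since $\rho_0$ has full rank, we can write $\rho_x=\sum_{s\in\mathcal X}P(s|x)\omega_s$ with states $\omega_s$ and with $P(s|0)>0$ for every $s$. For instance, take $\omega_s=\rho_s$ for $s\ne0$, and $\omega_0\propto\rho_0-\beta\sum_{s\ne0}\rho_s$ with $\beta>0$ small.

Draw $s\sim P(\cdot|x)$. With probability $\eta$, Bob receives $\mathcal N'(\omega_s)$ and the observer sees $Z'=s$. Otherwise Bob receives $|\varnothing\rangle$, and the observer sees $s$ with probability $\lambda$ and a blank symbol $\perp$ with probability $1-\lambda$. We choose $\lambda\in(0,1/2]$ below. This also reproduces the honest line. Given $Z'$, Bob's state does not depend on $x$.

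Let $\pi$ and $\pi'$ be the laws of $Z$ and $Z'$ when $x=0$. For either observer, let $\rho_{x,z}^B$ be Bob's subnormalized state for input $x$ and observation $z$.

**Lemma 5.** *There are constants $\lambda,c>0$ such that the following holds if $\eta\le cp$. For any positive operators $O_x$ on $B$ with $\sum_x\operatorname{tr}(O_x\mathcal N(\rho_x))=1$, let $P_O$ and $P_O'$ be the laws $z\mapsto\sum_x\operatorname{tr}(O_x\rho_{x,z}^B)$ for the two observers. Then*
$$D(P_O'\|\pi')\le D(P_O\|\pi).$$

*Proof.* Only the block $\Theta_x$ of $O_x$ on $\mathbb C^d$ and the number $\theta_x=\langle\varnothing|O_x|\varnothing\rangle$ matter. Define
$$m_0=\sum_x\theta_x,\qquad m_1=\sum_x\operatorname{tr}\big(\Theta_x\mathcal N'(\rho_x)\big),$$
so that $(1-\eta)m_0+\eta m_1=1$. Define also
$$u=\max_x|\theta_x-\delta_{x0}|,\qquad v=\max_x\|\Theta_x-\delta_{x0}I\|_\infty,$$
$$y=\sum_s\Big|\sum_xP(s|x)\operatorname{tr}\big(\Theta_x\mathcal N'(\omega_s)\big)-P(s|0)\Big| .$$
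Then $u\le2$, $m_1\le1/\eta$, $y\le|\mathcal X|v$, and $|m_1-1|\le y\le m_1+1$.

For the auxiliary observer, $\pi'(s)\ge\lambda P(s|0)$ and $|P_O'(s)-\pi'(s)|\le\lambda|\mathcal X|u+\eta y$. In addition, $\pi'(\perp)\ge1/4$ and $|P_O'(\perp)-\pi'(\perp)|\le\eta y$. Bounding relative entropy by the $\chi^2$ divergence gives
$$D(P_O'\|\pi')\le C_1\big(\lambda u^2+\eta^2y^2/\lambda\big), \tag{12}$$
where $C_1$ does not depend on $\lambda$.

For Eve, write $D(P_O\|\pi)=\sum_z\pi(z)\,\phi\big(P_O(z)/\pi(z)\big)$, where
$$\phi(t)=t\log t-t+1\ge\tfrac13\min\{(t-1)^2,1\}.$$
Split the sum as $D_0+D_1$, according to whether Bob receives $|\varnothing\rangle$ or not.

In her first branch, Eve observes informationally complete statistics of $\sum_x\theta_x\rho_x$. In her second, she observes such statistics of $\sum_x\rho_x\otimes\Theta_x$. By linear independence, these statistics are injective linear functions of $(\theta_x)$ and $(\Theta_x)$, respectively. Since the dimensions are finite, $u\le2$ and $y\le|\mathcal X|v$, we obtain
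$$D_0\ge c_1u^2,\qquad D_1\ge c_1\eta p\min\{y^2,1\}.$$
Convexity of $\phi$ also gives $D_1\ge\eta\,\phi(m_1)$.

Fix $\lambda=\min\{1/2,c_1/C_1\}$. The first term of (12) is then at most $D_0$. It remains to show that $\eta^2y^2\le(\lambda/C_1)D_1$.

- If $y\le9$, then $\eta^2y^2\le81\eta D_1/(c_1p)$.
- If $y>9$, then $m_1>8$, $y\le2m_1$ and $\phi(m_1)\ge\frac12m_1\log m_1$. Since $t/\log t$ increases on $[8,1/\eta]$,
$$\frac{\eta^2y^2}{D_1}\le\frac{8\eta m_1}{\log m_1}\le\frac{8}{\log(1/\eta)}.$$

Both bounds suffice when $\eta\le cp$ with $c$ small. ∎

### 2. Proof of Theorem 3

On an abort, set both keys to a fixed value, and write $K=K^X$. Let experiment $t$ use Eve's attack at times $1,\dots,t$ and the auxiliary observer afterwards. The legitimate parties see the same channel in every experiment. Let $\Delta_t$ be the average, over $(K,W)$, of the relative entropy of the conditional law of all observations with respect to $\pi^{\otimes t}\otimes\pi'^{\otimes(T-t)}$.

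The variable $S_t=(K,W,Z_1^{t-1},Z_{t+1}'^{\,T})$ has the same law in experiments $t-1$ and $t$. Fix a value of $S_t$. Its joint probability with input $x$ and observation $z$ at time $t$ is a positive linear functional of $\rho_{x,z}^B$. The functional describes the rest of the experiment, including all adaptivity and Bob's memory. It depends on $x$, but not on $z$ or on the observer used at time $t$.

The conditional laws of $Z_t$ and $Z_t'$ given $S_t$ therefore have the form in Lemma 5, with the same operators $O_x$. The chain rule yields $\Delta_{t-1}\le\Delta_t$. Consequently,
$$I(K;Z'^T|W)\le I(KW;Z'^T)\le\Delta_0\le\Delta_T .$$
By covertness,
$$\Delta_T=I(K;Z^T|W)+\mathbb E_W\,D\big(P_{Z^T|W}\|\pi^{\otimes T}\big)\le I(K;Z^T|W)+\mu .$$
Combining the two gives
$$H(K|Z^TW)\le H(K|Z'^TW)+\mu\le H(K|Z'^TWR)+r+\mu. \tag{13}$$

With the auxiliary observer, a channel use is equivalent to an announcement of $Z'$ by Alice followed by a local preparation by Bob. Hence $K^X$ and $K^Y$ are independent given $(Z'^T,W,R)$. Fano's inequality gives
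$$H(K|Z'^TWR)\le H(K^X|K^Y)\le\log2+\epsilon\ell .$$

Under the attack, security and robustness place the law of $(K,Z^T,W)$ within variational distance $2\epsilon$ of the law in which $K$ is uniform and independent of $(Z^T,W)$. Coupling the two keys and applying Fano's inequality gives $H(K|Z^TW)\ge(1-2\epsilon)\ell-\log2$. Substitution in (13) proves (5). ∎

## Appendix D: Proof of the corollaries

### 1. Proof of Corollary 1

Let $\sigma_\beta$ be the thermal state of mean photon number $\nu>0$ displaced by $\beta$, and put $w(\nu)=\sqrt{\nu(\nu+1)}$. The identity
$$\sigma_\beta=e^{-|\beta|^2/(\nu+1)}\,e^{\beta a^\dagger/(\nu+1)}\,\sigma_0\,e^{\bar\beta a/(\nu+1)}$$
and a Gaussian integral give
$$\langle\sigma_\beta,\sigma_{\beta'}\rangle_{\sigma_0}=\exp\big(2\operatorname{Re}(\bar\beta\beta')/w(\nu)\big).$$
Thus $\|\sigma_\beta\|<\infty$, the map $t\mapsto\sigma_{t\beta}$ is differentiable in norm, and
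$$\Big\|\frac{d}{dt}\sigma_{t\beta}\Big|_{t=0}\Big\|^2=\frac{2|\beta|^2}{w(\nu)} . \tag{14}$$
These squared norms add over independent modes.

Suppose that a bounded operator has zero expectation in every $\sigma_\beta$. Its Husimi function convolved with a Gaussian then vanishes, so the operator is zero. Hence the $\sigma_\beta$ span a dense subspace, and the transmitter is regular.

Let $b$ be Bob's annihilation operator. Take $h=b+b^\dagger$ and a real displacement $x>0$. The left side of (2) is $2\sqrt\eta\,x$. The idle state is Gaussian and centered. Differentiating its characteristic function shows that $\operatorname{tr}_B(h\rho_0^{BE})$ is the derivative of $\rho_0^E$ along the displacement of each of Eve's modes $e$ by $\langle he\rangle$. Although $h$ is unbounded, (N5) shows that its spectral truncations approximate both sides of (2). It therefore suffices to verify the strict inequality for $h$ itself.

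*Pure loss.* If $\eta=1$, the right side of (2) is zero. Otherwise, Eve has one thermal mode, with $N'=(1-\eta)N$ photons. The signal displaces it by $\sqrt{1-\eta}\,x$, and $\langle he\rangle=\sqrt{\eta(1-\eta)}\,N$. By (14), as $x\to0$ the right side of (2) is
$$(1+o(1))\,2\sqrt\eta\,x\,\frac{N'}{w(N')} .$$
This proves (3) and the first claim.

*Thermal loss.* Let $\bar n=\vartheta\eta^2$. Eve holds the second output $e$ and a purifying mode $f$, with
$$\langle e^\dagger e\rangle=N+O(\eta),\qquad\langle f^\dagger f\rangle=\bar n,\qquad|\langle ef\rangle|=\sqrt{\eta\bar n(\bar n+1)}=O(\eta^{3/2}),$$
$$\langle he\rangle=\sqrt{\eta(1-\eta)}\,(N-\bar n),\qquad\langle hf\rangle=\sqrt{(1-\eta)\bar n(\bar n+1)} .$$
A two-mode squeezer of strength $O(\eta^{3/2})$ turns her idle state into a product of thermal states with $N+O(\eta)$ and $\bar n+O(\eta^3)$ photons.

In these two modes, the signal displacements are $x(1+o(1))$ and $x\,O(\eta^{3/2})$. The displacements associated with $h$ are $\sqrt\eta\,N(1+o(1))$ and $\sqrt\vartheta\,\eta(1+o(1))$. Let $x\to0$ and then $\eta\to0$. By (14), the squared ratio of the right side of (2) to the left side tends to
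$$\frac{N^2}{w(N)^2}+\frac{\sqrt\vartheta}{w(N)},$$
which is less than one exactly when $\vartheta<N/(N+1)$. Theorem 2 completes the proof. ∎

### 2. Proof of Corollary 2

Impossibility follows from Theorem 3. For possibility, note that the transmitter is regular. Choose $h$ on $\mathbb C^d$ with $\operatorname{tr}(h\rho_0^Q)=0$ and $\operatorname{tr}(h\rho_1^Q)=1$, and extend it by zero on $|\varnothing\rangle$. The left side of (2) is $\eta(1-p)$. By (N3), the first norm is at most the constant $\|\rho_1^Q-\rho_0^Q\|$.

The depolarizing channel has Kraus operators $\sqrt{p_i}\,P_i$, where the $P_i$ are the Weyl unitaries, $P_0=I$, and $p_i=p/d^2$ for $i\ne0$. In the sector without loss, Eve's idle state is $\eta\Sigma$ and $\operatorname{tr}_B(h\rho_0^{BE})=\eta\Xi$, where
$$\Sigma_{ij}=\sqrt{p_ip_j}\operatorname{tr}(P_i\rho_0^QP_j^\dagger),\qquad \Xi_{ij}=\sqrt{p_ip_j}\operatorname{tr}(hP_i\rho_0^QP_j^\dagger).$$
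Orthogonality of the $P_i$ gives $\Sigma\ge d\,\lambda_{\min}(\rho_0^Q)\operatorname{diag}(p_i)$. The function $t^{-1/2}$ is operator decreasing and $\Xi_{00}=0$. Summing over indices with $p_ip_j>0$, we obtain
$$\|\operatorname{tr}_B(h\rho_0^{BE})\|^2\le\frac{\eta}{d\,\lambda_{\min}(\rho_0^Q)}\sum_{i,j}\frac{|\Xi_{ij}|^2}{\sqrt{p_ip_j}}\le C'\eta\sqrt p .$$
If $\eta>C\sqrt p$ with $C\ge2$, then $p<1/4$. For large enough $C$, (2) follows, and Theorem 2 applies. ∎
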